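\documentclass[english]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,geometry}
\theoremstyle{definition}
\newtheorem{example}{Example}
\theoremstyle{plain}
\newtheorem{assumption}{Assumption}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Lip}{\operatorname{Lip}}

\begin{document}
\title{No Diffusion Sampler Avoids the Gr\"onwall Constant:\\
Minimax Wasserstein Error and the Optimality of\\ the Multilevel Euler-Maruyama Method}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how much a diffusion model must amplify the error of its network, when errors are measured per pixel. Suppose that the drift of the probability flow ODE in dimension $d$ is $Le^{-t}$-Lipschitz and is known to a uniform error $\epsilon$ per pixel. We prove that the best worst-case Wasserstein-1 error per pixel, over all samplers, is $A\epsilon$ with $A=\min\{e^{L},\sqrt d,1/\epsilon\}$, up to a power of $\log A$. The exponential constant of Gr\"onwall's lemma is therefore present, with its exact exponent, in the distribution of the generated samples. As a consequence, if an $\epsilon$-accurate network costs $\epsilon^{-\gamma}$ with $\gamma>2$, the optimal compute for a small error $\delta$ in high dimension is $(e^{L}/\delta)^{\gamma}$ up to a polynomial in $L$, and the Multilevel Euler-Maruyama (ML-EM) method attains it. The hard distributions are explicit. They are built from long products of non-commuting rotations, which run an accelerated copy of the diffusion while keeping the score globally Lipschitz.
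\end{abstract}

\section{Introduction}

Denoising Diffusion Probabilistic Models (DDPMs) \cite{ho,song} and their deterministic counterparts (DDIMs) \cite{ddim} turn noise into data by following a drift computed by a neural network. Accuracy is expensive: under a scaling law, a network with error $\epsilon$ costs $\epsilon^{-\gamma}$ per evaluation. Jacot \cite{jacot} showed that for $\gamma>2$, the Harder than Monte Carlo (HTMC) regime, a whole trajectory can be computed for the price of one evaluation. His Multilevel Euler-Maruyama (ML-EM) method combines networks of several sizes, in the manner of multilevel Monte Carlo \cite{giles}.

This leaves open how large that one network must be. For an $L$-Lipschitz drift and a horizon $T$, the guarantee in \cite{jacot} allows the error of the network to grow by a factor $e^{LT}$, which multiplies the compute by $e^{\gamma LT}$. Jacot suggests that diffusion models may escape this factor because denoising tends to contract errors. The question is not specific to ML-EM. Wasserstein bounds for diffusion and flow models generally contain the exponential of an integrated Lipschitz constant \cite{kwon,benton,cpz}, and much work goes into finding assumptions, such as weak log-concavity, that keep this integral small \cite{silveri,steph}.

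Several recent works study how errors are amplified. Sarkar \cite{sarkar} computes the separation of trajectories at the boundary between two modes. Zhou \cite{zhou} shows that estimators with small mean squared error but bad tails can make discretized samplers diverge. Giapitzakis et al.\ \cite{gmrr} study the accumulation of score errors along the reverse diffusion. Xun and Price \cite{xun} prove a Wasserstein lower bound on the number of queries, with scores whose Lipschitz constant is of order $d$. To our knowledge, it was not known whether the exponential in $L$ is necessary for the generated distribution when the sampler may be chosen freely.

\subsection{Error Scaling Analysis}

Scaling laws are measured per pixel. An error $\epsilon$ then means a drift error of Euclidean size $\epsilon\sqrt d$, and the corresponding measure of sample quality is a Wasserstein distance divided by $\sqrt d$. There are two standard ways to relate them.

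\textbf{Girsanov bound:} The total variation error of DDPM is at most of order $\epsilon\sqrt d$ \cite{chen23}, and the number of queries needed in this setting is now well understood \cite{ccdr,settle}. No exponential appears, but the bound says nothing once $\epsilon\geq d^{-1/2}$.

\textbf{Gr\"onwall bound:} The error per pixel of DDIM is at most $\epsilon\exp\int\Lip(f_t)\,dt$, where $f_t$ is the drift. This does not depend on the dimension, but it looks wasteful. It compares trajectories with the same seed, and it allows them to separate at the maximal rate at all times. For a mixture of two Gaussians on the line, only exponentially rare trajectories do so, and an error $\epsilon$ moves a mass of only $O(\epsilon)$ between the modes.

One might therefore expect a bound such as $\mathrm{poly}(L)\sqrt\epsilon$, with neither the dimension nor the exponential. This paper shows that no sampler has such a bound. Up to logarithmic factors, the smaller of the two standard bounds is the exact answer, until the error is of order one.

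\section{Setup}

Let $\rho$ be a distribution on $\R^d$ and $x_0\sim\rho$. Let $\rho_t$ be the density of $e^{-t/2}x_0+\sqrt{1-e^{-t}}Z$, where $Z$ always denotes an independent standard Gaussian vector. The score is $s_t=\nabla\log\rho_t$.

\begin{example}[DDPM]
Run backward in time, the SDE $-dx_t=(\frac12x_t+s_t(x_t))dt+dW_t$ has marginals $\rho_t$.
\end{example}

\begin{example}[DDIM]
So does the ODE $-\frac{dx_t}{dt}=f_t(x_t)$, where $f_t(x)=\frac12(x+s_t(x))$. We call $f$ the drift of $\rho$. Knowing $f$ is the same as knowing the score.
\end{example}

\begin{assumption}[Regularity]\label{a:lip}
We have $\E|x_0|^2\leq4d$, and $\Lip(f_t)\leq Le^{-t}$ for all $t>0$.
\end{assumption}

The Gr\"onwall constant is then $e^{L}$. The decay $e^{-t}$ is the natural one for data of unit scale. For instance, a mixture of unit Gaussians with means in a ball of radius $R$ satisfies the Lipschitz bound with $L=R^2/2$, and so does any product of such mixtures. Section \ref{s:ext} treats Lipschitz constants that stay large up to a time $T$.

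We measure drifts and their errors in the norm
\[
\|f\|=\sup_{t>0,\;x\in\R^d}\frac{2e^{t/2}|f_t(x)|}{\sqrt d}.
\]
It is normalized so that the drift of $\mathcal N(\mu,I)$ has norm $|\mu|/\sqrt d$. An error bound in this norm is stronger than an unweighted uniform bound or a bound on the excess denoising loss, so our lower bounds apply to those as well.

\textbf{Minimax error:} A sampler is any map $S$ from estimated drifts to distributions, with no limit on computation. We define
\[
\mathcal E(L,d,\epsilon)=\inf_S\ \sup_{\rho,\hat f}\ \frac{W_1(S(\hat f),\rho)}{\sqrt d},
\]
where $\rho$ satisfies Assumption \ref{a:lip} and $\|\hat f-f\|\leq\epsilon$. To discuss compute, we use the scaling law of \cite{jacot}, stated per pixel.

\begin{assumption}[Scaling law]\label{a:scale}
There are estimators $f^0=0,f^1,f^2,\dots$ with $\|f^k-f\|\leq2^{-k}$. Evaluating $f^k$ at one point $(t,x)$ costs $2^{\gamma k}$.
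\end{assumption}

An algorithm sees $\rho$ only through these evaluations, which may be adaptive and randomized. All other operations are free.

\section{Minimax Error and Optimal Compute}

Throughout, $c,C>0$ denote absolute constants that may change from line to line.

\begin{thm}\label{t:main}
Let $L\geq0$, $d\geq1$ and $0<\epsilon\leq1$, and put $A=\min\{e^{L},\sqrt d,1/\epsilon\}$. Then
\[
\frac{A\epsilon}{(2+\log A)^{C}}\ \leq\ \mathcal E(L,d,\epsilon)\ \leq\ 6A\epsilon.
\]
\end{thm}

The upper bound is classical. The lower bound is our main result.

\textbf{Exponential constant:} Take $d\geq e^{2L}$ and $\epsilon=e^{-L}$. The network is exponentially accurate at every point and every noise level. Yet, for large $L$, every sampler makes an error of at least $L^{-C}$ per pixel on some distribution. This rules out every dimension-free bound of the form $\mathrm{poly}(L)\,\epsilon^{p}$ with $p>0$, as well as $e^{(1-c)L}\epsilon$. Since $W_1$ minimizes over couplings, the lower bound also holds for samples generated from the same seed.

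\textbf{Structure of the estimator:} In the proof, $\hat f$ is the exact drift of a second distribution that satisfies Assumption \ref{a:lip}. It therefore does not help to force the network to be Lipschitz, to be a gradient, or to be consistent across noise levels.

\textbf{When Lipschitzness helps:} The amplification $A$ stops growing at $L=\frac12\log d$. Beyond this small value, a global Lipschitz bound improves the worst-case robustness by at most logarithmic factors.

We next turn to compute.

\begin{thm}\label{t:cost}
Under Assumptions \ref{a:lip} and \ref{a:scale}, the following hold.
\begin{enumerate}
\item[(a)] Let $\gamma>2$ and $0<\delta\leq1$. In every dimension, ML-EM applied to DDIM reaches a $W_2$ error of $\delta\sqrt d$ at an expected cost of at most $C_\gamma(e^{L}/\delta)^{\gamma}$.
\item[(b)] Let $\gamma>0$, $L\geq C$, $\delta\leq L^{-60}$ and $d\geq e^{2L}/\delta^2$. An algorithm whose $W_1$ error is at most $\delta\sqrt d$ on all instances has, on some instance, an expected cost of at least
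\[
\frac12\left(\frac{c\,e^{L}}{L^{4}\delta}\right)^{\gamma}.
\]
\end{enumerate}
\end{thm}

\textbf{Optimality in the HTMC regime:} Part (a) is the theorem of \cite{jacot}, adapted to a time-dependent Lipschitz constant. Part (b) shows that its power of $\delta$ and its exponential constant are both optimal in high dimension. This holds even against algorithms that only need to produce the right distribution and never follow a trajectory.

\subsection{Long Horizons and Fixed Accuracy}\label{s:ext}

The growth can be sustained for any length of time. It can also produce an error of order one per pixel.

\begin{thm}\label{t:ext}
Let $L\geq C$.
\begin{enumerate}
\item[(a)] Let $T\geq1$ and $h_t=\min\{1,e^{T-t}\}$. In every sufficiently large dimension there are distributions $\rho^\pm$ whose drifts satisfy, for all $t$ and $x$,
\[
\Lip(f_t^\pm)\leq(L+C)h_t,\qquad|f_t^+(x)-f_t^-(x)|\leq e^{-LT}\sqrt{d\,h_t},
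\]
and for which $W_1(\rho^+,\rho^-)\geq(LT)^{-C}\sqrt d$.
\item[(b)] In every dimension $d\geq e^{L}$ there are distributions $\rho^\pm$ satisfying Assumption \ref{a:lip} with
\[
\|f^+-f^-\|\leq e^{-L^{c}}\qquad\text{and}\qquad W_1(\rho^+,\rho^-)\geq c\sqrt d.
\]
\end{enumerate}
\end{thm}

\section{The Hard Distributions}

This section explains the construction. Appendix \ref{s:proofs} gives the exact definitions and the proofs.

\textbf{A shared latent variable:} The data consist of $n$ blocks, which are independent given a scalar $b$. Each block has density
\[
1+\beta bz+\tfrac12\beta^2b^2(z^2-1)
\]
relative to a Gaussian, up to normalization. Here $\beta$ is small and $z$ is a feature with mean zero and variance close to one. Write $z_v$ for $z$ averaged over Gaussian noise of variance $v$. We choose $z$ with $z_v\approx e^{-\ell v/2}z$, where $\ell\approx2L$. The value of $b$ is then visible in clean data and almost invisible at high noise. Shifting the law of $b$ moves the data, while changing the score by only about $e^{-\ell/2}$ per pixel.

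\textbf{The obstacle:} A variable shared by $n$ blocks can contribute a term of order $n$ to the Lipschitz constant. To avoid this, we need any input that makes the score sensitive to $b$ to also determine $b$ accurately. For one block, the squared sensitivity is about $\beta^2|\nabla z_v|^2$. The curvature of the negative log-likelihood is about $\beta^2G$, where $G=z_v^2-(z^2-1)_v$. We thus need
\begin{equation}\label{e:want}
|\nabla z_v|^2\lesssim\ell\,G\qquad\text{at every point and every noise level.}
\end{equation}
The obvious feature $z=\sqrt2\sin(\sqrt\ell x)$ fails. At its zeros, $|\nabla z_v|^2=2\ell e^{-\ell v}$ while $G=e^{-2\ell v}$. The reason is that the second harmonic of a circle decays four times as fast as the first, and (\ref{e:want}) needs a ratio of two.

\textbf{Products of rotations:} On the sphere in $\R^m$ this ratio is $2m/(m-1)$, which tends to two. We therefore let each coordinate of a block control a small rotation of $\R^m$, and take $z$ to be a rescaled entry of the product of these rotations. Gaussian noise on the coordinates then acts as a fast Brownian motion on the sphere, around essentially any base point. This is a finite version of a known property of the holonomy map, which sends a path in a Lie algebra to a point of the group: it is a Riemannian submersion and intertwines the two heat flows \cite{terng,driver}. The finite version fails for very large inputs. There we add curvature by hand, at an exponentially small cost.

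\section{Conclusion}

For Lipschitz scores and errors measured per pixel, the Gr\"onwall and Girsanov bounds together give the minimax error up to logarithmic factors. In high dimension ML-EM is optimal in the HTMC regime, including its exponential constant. The stability of diffusion models in practice must therefore come from further properties of the data or of the errors of trained networks.

These are worst-case results, and we have not optimized the large powers of $L$ in the construction. One gap remains at a fixed error per pixel, independent of $L$. A network error of order $e^{-L}$ suffices there, while Theorem \ref{t:ext}(b) only shows that $e^{-L^c}$ does not.

\appendix

\section{Upper Bounds for DDPM, DDIM and ML-EM}

\begin{proof}[Proof of the upper bound in Theorem \ref{t:main}]
Let $S(\hat f)$ be any $\rho'$ that satisfies Assumption \ref{a:lip} and has $\|f'-\hat f\|\leq\epsilon$. Then $\|f-f'\|\leq2\epsilon$. The second moments give $W_2(\rho,\rho')\leq4\sqrt d$.

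Run both ODEs backward from time $T$. Gr\"onwall's lemma gives
\[
W_2(\rho,\rho')\leq e^{L}\bigl(W_2(\rho_T,\rho_T')+2\epsilon\sqrt d\bigr),
\]
and $W_2(\rho_T,\rho'_T)\to0$ as $T\to\infty$.

Finally, let $\mathsf H^2(\rho,\rho')=\int(\sqrt\rho-\sqrt{\rho'})^2$, which is at most the KL divergence. We have $|s_t-s_t'|\leq2\epsilon\sqrt d\,e^{-t/2}$. By Girsanov's theorem, the two SDEs, both started from $\rho_T$, have KL divergence at most $2\epsilon^2d$. Hence $\mathsf H(\rho,\rho')\leq\epsilon\sqrt{2d}+\mathsf H(\rho_T,\rho_T')$, and the last term tends to zero. By Cauchy-Schwarz,
\[
W_1(\rho,\rho')\leq\int|x|\,|\rho-\rho'|\leq\mathsf H(\rho,\rho')\Bigl(2\int|x|^2(\rho+\rho')\Bigr)^{1/2}\leq6\epsilon d.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:cost}(a)]
We follow \cite{jacot}. In the variable $\tau=e^{-t/2}\in[0,1]$, DDIM reads $\dot x_\tau=u_\tau(x_\tau)$ with $u_\tau=2f_t/\tau$, started from a standard Gaussian. Here $|u_\tau|\leq\sqrt d$ and $\Lip(u_\tau)\leq2L\tau$, and the corresponding estimators $u^k$ have error at most $2^{-k}\sqrt d$.

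Fix a top level $k_*$. Let $n_k=2^{(1+\gamma/2)(k_*-k)}$ and $p_k=\eta n_k$, for a step size $\eta$ small enough that $p_k\leq1$. At each step draw independent $B^k\sim\mathrm{Bernoulli}(p_k)$ and a uniform $\tau'\in[\tau,\tau+\eta]$, and set
\[
y_{\tau+\eta}=y_\tau+\eta\sum_{k=1}^{k_*}\frac{B^k}{p_k}\bigl[u^k_{\tau'}(y_\tau)-u^{k-1}_{\tau'}(y_\tau)\bigr].
\]
The increment has conditional mean $\int_\tau^{\tau+\eta}u^{k_*}_{\tau'}(y_\tau)d\tau'$ and conditional variance at most $\eta^2d(9\sum_k4^{-k}/p_k+4)$. Since $\gamma>2$, Doob's inequality shows that the martingale part $M$ satisfies $\E\max_\tau|M_\tau|^2\leq C_\gamma d(4^{-k_*}+\eta)$. With the same starting point for $x$ and $y$, the discrete Gr\"onwall lemma gives
\[
|y_1-x_1|\leq e^{L}\bigl(\max_\tau|M_\tau|+2^{-k_*}\sqrt d+L\eta\sqrt d\bigr).
\]
Take $2^{-k_*}$ to be a small multiple of $\delta e^{-L}$, and then take $\eta$ small. The expected cost is at most $2\sum_kn_k2^{\gamma k}\leq C_\gamma2^{\gamma k_*}$ for every $\eta$.
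\end{proof}

\section{Proofs of the Lower Bounds}\label{s:proofs}

Let $\ell$ be a sufficiently large integer, and set
\[
m=\ell^2+1,\quad D=\tbinom m2,\quad K=\ell^{60},\quad N=KD,\quad a^2=\frac1{K\ell},\quad r=\ell^{40},\quad\beta=\ell^{-20},\quad\lambda=\beta^2e^{-\ell}.
\]
Thus $D\leq\ell^4$, $N\leq\ell^{64}$ and $a^2N\leq\ell^3$. Split the coordinates of $\R^N$ into $K$ consecutive \emph{rounds} of length $D$. A vector $\alpha\in\R^K$ acts on $\R^N$ by multiplying round $k$ by $\alpha_k$. A bar denotes the average over rounds, and matrix norms are operator norms. For $v\in[0,1]^K$ and a function $F$, write
\[
F_v(y)=\E F(y+\sqrt vZ).
\]

\subsection{One block}

In each round, let $E_i$ run through the $D$ matrices $e_pe_q^\top-e_qe_p^\top$, $1\leq p<q\leq m$. Define
\[
R(x)=e^{ax_1E_1}\cdots e^{ax_NE_N},\qquad z(x)=\sqrt m\,R(x)_{12},\qquad U=z^2-1-w.
\]
Here $w:\R^N\to[0,\ell^6]$ is a smooth radial function that vanishes for $|x|\leq r$ and equals $\ell^6$ for $|x|\geq2r$, with gradient and Hessian of norm at most one.

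Each partial derivative of $R$ inserts a factor $aE_i$ into a product of orthogonal matrices. Therefore
\begin{equation}\label{e:crude}
|z|\leq2\ell,\quad|\nabla z|\leq2\ell^{5/2},\quad\|\nabla^2z\|\leq2\ell^4,\quad|U|\leq2\ell^6,\quad|\nabla U|\leq C\ell^{7/2},\quad\|\nabla^2U\|\leq C\ell^5.
\end{equation}
The same bounds hold for $z_v$ and $U_v$.

\begin{lem}\label{l:feature}
Let $G=z_v^2-U_v$ and $J=e^{-\ell\bar v}$. For all $v\in[0,1]^K$ and $\alpha\in\R^K$, at every point $y\in\R^N$,
\begin{enumerate}
\item[(i)] $G\geq J/2$;
\item[(ii)] $|\alpha\nabla z_v|^2\leq\bigl(\ell\,\overline{\alpha^2}+C\|\alpha\|_\infty^2\bigr)G$;
\item[(iii)] $|U_v|+|\nabla z_v|^2+|\nabla U_v|^2\leq\ell^8G$.
\end{enumerate}
Moreover $\E z(Z)=0$, and as $\ell\to\infty$ we have $\E z(Z)^2=1+o(1)$ and $\E U(Z)=-(1+o(1))e^{-\ell}$.
\end{lem}

\begin{proof}
If $|y|>3r$, then $w_v(y)\geq\ell^6/2$ because $\sqrt N\ll r$. Thus $G\geq\ell^6/3$, and (i)--(iii) follow from (\ref{e:crude}). From now on let $|y|\leq3r$.

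\emph{Step 1: two representations.} Let $\pi_1(R)=R$ act on $\R^m$. Let $\pi_2(R)Q=RQR^\top$ act on traceless symmetric matrices, with the Frobenius inner product. Both actions are orthogonal. With $Q_p=e_pe_p^\top-I/m$, which has Frobenius norm at most one,
\[
z=\sqrt m\langle e_1,\pi_1(R)e_2\rangle,\qquad z^2-1=m\langle Q_1,\pi_2(R)Q_2\rangle.
\]
For $\pi=\pi_1$ or $\pi_2$, write $\pi(e^{sE_i})=e^{sA_i}$, so that $A_i=E_i$ or $A_i=[E_i,\cdot]$. These operators are skew-symmetric, with norm at most $2$.

Summing over one round gives $\sum E_i^2=-(m-1)I$ and $\sum E_iQE_i=Q^\top-(\operatorname{tr}Q)I$. Hence $\sum A_i^2=-c_\pi I$, with $c_{\pi_1}=m-1$ and $c_{\pi_2}=2m$. The operators $B_i=A_i^2+(c_\pi/D)I$ have norm at most $4$ and sum to zero over each round. Since the coordinates of $Z$ are independent,
\begin{equation}\label{e:prod}
\E\,\pi\bigl(R(y+\sqrt vZ)\bigr)=e^{-c_\pi\bar v/(2\ell)}\,\Pi,\qquad\Pi=\prod_{i=1}^Ne^{ay_iA_i}e^{a^2v_{k(i)}B_i/2},
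\end{equation}
where $k(i)$ is the round containing $i$. The scalar factor equals $\sqrt J$ for $\pi_1$. It equals $\vartheta J$ for $\pi_2$, where $\vartheta=e^{-\bar v/\ell}\in[1-1/\ell,1]$.

\emph{Step 2: removing the $B_i$.} Let $\epsilon_k=a\sum_{k(i)=k}|y_i|$. Consider the product over round $k$ as a function of $s=a^2v_k/2$. Its derivative at $s=0$ is $\sum_iO_iB_iO_i'$, where $O_i$ and $O_i'$ are orthogonal and within $2\epsilon_k$ of the identity. As $\sum_iB_i=0$, this derivative has norm at most $CD\epsilon_k$. The second derivative has norm at most $CD^2$ for $0\leq s\leq a^2$. So deleting the factors containing $B_i$ changes the product over the round by at most $Ca^2D(\epsilon_k+a^2D)$. For part of a round, the change is at most $Ca^2D$.

Now $\sum_k\epsilon_k\leq a\sqrt N|y|\leq3\ell^{3/2}r$ and $a^2D\leq\ell^{-57}$, so
\[
\eta:=a^2D\Bigl(1+\sum_k\epsilon_k+a^2N\Bigr)\leq\ell^{-15}.
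\]
If matrices are within $\delta_k$ of orthogonal matrices, their product is within $e^{\sum\delta_k}-1$ of the product of those orthogonal matrices. Consequently, the product in (\ref{e:prod}) over any interval of indices is within $C\eta$ of the orthogonal product $\prod e^{ay_iA_i}$ over that interval.

\emph{Step 3: values.} It follows that
\begin{equation}\label{e:val}
z_v=\sqrt J\,\bigl(z+O(\ell\eta)\bigr),\qquad(z^2-1)_v=\vartheta J\,\bigl(z^2-1+O(\ell^2\eta)\bigr).
\end{equation}
Therefore
\begin{equation}\label{e:G}
G=J\bigl((1-\vartheta)z^2+\vartheta+O(\ell^2\eta)\bigr)+w_v\geq(1-2/\ell)J+w_v,
\end{equation}
which proves (i).

\emph{Step 4: gradients.} Differentiating (\ref{e:prod}) for $\pi_1$ gives
\[
\partial_iz_v=a\sqrt{mJ}\,\langle\Pi_{<i}^\top e_1,\ E_i\Pi_{\geq i}e_2\rangle,
\]
where the subscripts denote partial products. For $i$ in round $k$, the vectors $\Pi_{<i}^\top e_1$ and $\Pi_{\geq i}e_2$ have norm at most $2$. They are within $C(\eta+\epsilon_k)$ of unit vectors $\xi,\xi'$ that depend only on $k$. Over one round, $\sum_i\langle\xi,E_i\xi'\rangle^2=1-\langle\xi,\xi'\rangle^2\leq1$. Hence
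\[
|\alpha\nabla z_v|^2\leq Jma^2\sum_k\alpha_k^2\bigl(1+CD(\eta+\epsilon_k)\bigr)\leq J\Bigl((\ell+1/\ell)\,\overline{\alpha^2}+C\ell^5\eta\,\|\alpha\|_\infty^2\Bigr).
\]
With (\ref{e:G}), this proves (ii).

Differentiating (\ref{e:prod}) for $\pi_2$ gives $|\nabla(z^2-1)_v|\leq CJma\sqrt N\leq C\ell^{7/2}J$. Since $w_v\geq0$ and $\|\nabla^2w_v\|\leq1$, Taylor's formula at $y-\nabla w_v(y)$ gives $|\nabla w_v|^2\leq2w_v$. These bounds, together with (ii), (\ref{e:val}) and (\ref{e:G}), prove (iii).

\emph{Step 5: Gaussian averages.} Take $y=0$ and $v=(1,\dots,1)$. For $\pi_1$ the matrix $\Pi$ is diagonal, so $\E z(Z)=0$. As $z(0)=0$, equation (\ref{e:val}) gives $\E z(Z)^2-1=-(1+o(1))e^{-\ell}$. Finally, $\E w(Z)\leq\ell^6\,\mathbb P(|Z|>r)\leq e^{-2\ell}$.
\end{proof}

For $b\in[-1,1]$, define
\[
\Phi^b=1+\beta bz+\tfrac12\beta^2b^2U,\qquad\phi_v(b,y)=\log\Phi_v^b(y).
\]
By (\ref{e:crude}), $|\Phi_v^b-1|\leq3\beta\ell$, so the logarithm is defined. Below, $\nabla$ acts on the space variable only.

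\begin{lem}\label{l:block}
For all $v,\alpha,b,y$, we have $|\nabla\phi_v|\leq1$, $\|\nabla^2\phi_v\|\leq1$, and
\[
-\partial_b^2\phi_v\geq\tfrac13\beta^2e^{-\ell\bar v}\geq\tfrac13\lambda,\qquad|\alpha\,\partial_b\nabla\phi_v|^2\leq\bigl(\ell\,\overline{\alpha^2}+C\|\alpha\|_\infty^2\bigr)(-\partial_b^2\phi_v).
\]
\end{lem}

\begin{proof}
The first two bounds follow from (\ref{e:crude}). Direct differentiation, followed by (\ref{e:crude}) and Lemma \ref{l:feature}(iii), gives
\begin{align*}
-\partial_b^2\phi_v&=\beta^2\,\frac{G+\beta bz_vU_v+\frac12\beta^2b^2U_v^2}{(\Phi^b_v)^2}=\beta^2G\bigl(1+O(\ell^{-11})\bigr),\\
\partial_b\nabla\phi_v&=\frac{\beta\nabla z_v+\beta^2b\nabla U_v}{\Phi_v^b}-\frac{\partial_b\Phi_v^b\,\nabla\Phi_v^b}{(\Phi_v^b)^2}=\beta\nabla z_v+O\bigl(\beta\ell^{-15}\sqrt G\bigr).
\end{align*}
Now apply Lemma \ref{l:feature}(i) and (ii).
\end{proof}

\subsection{Many blocks}

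We use the Brascamp-Lieb inequality \cite{bl}: under a density proportional to $e^{-V}$ on an interval, with $V''>0$, every $C^1$ function $\varphi$ satisfies $\Var\varphi\leq\E[\varphi'^2/V'']$.

\begin{lem}\label{l:latent}
Let $P^\theta(x)=\int_{-1}^1e^{\kappa\theta b+H(b,x)}db$, with $\kappa>0$ and $H$ smooth. Suppose that everywhere
\[
-\partial_b^2H\geq\kappa/3,\qquad|\partial_b\nabla H|^2\leq\Lambda\,(-\partial_b^2H),\qquad\|\nabla^2H\|\leq\Lambda'.
\]
Then $\|\nabla^2\log P^\theta\|\leq\Lambda+\Lambda'$ and $|\partial_\theta\nabla\log P^\theta|\leq\sqrt{3\kappa\Lambda}$ everywhere.
\end{lem}

\begin{proof}
Give $b$ the density proportional to the integrand. Then
\[
\nabla^2\log P^\theta=\E\nabla^2H+\Cov(\nabla H),\qquad\partial_\theta\nabla\log P^\theta=\kappa\Cov(b,\nabla H).
\]
Brascamp-Lieb gives $\Var b\leq3/\kappa$, and $\Var\langle e,\nabla H\rangle\leq\Lambda$ for every unit vector $e$. The first claim follows, and the second follows by Cauchy-Schwarz.
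\end{proof}

Fix $\sigma\in[1,\infty)^K$ and an integer $n$ with $\kappa:=n\lambda\geq1$. Let $g$ be the density of $n$ independent copies of $\sigma Z$. For $|\theta|\leq1/3$, define a density on the points $x=(x^1,\dots,x^n)\in(\R^N)^n$ by
\begin{equation}\label{e:rho}
\rho^\theta(x)\propto g(x)\int_{-1}^1e^{\kappa\theta b}\prod_{j=1}^n\Phi^b(\sigma^{-1}x^j)\,db.
\end{equation}
To reach a given dimension, we append independent standard Gaussian coordinates. The drift is zero in those coordinates.

Let $g_t$ be the noised version of $g$. Under $g$, the conditional law of $\sigma^{-1}x_0^j$ given the noisy point $x$ at time $t$ is that of $\alpha x^j+\sqrt vZ$, where
\begin{equation}\label{e:post}
\alpha_k=\frac{\sigma_ke^{t/2}}{\sigma_k^2+e^t-1},\qquad v_k=\frac{e^t-1}{\sigma_k^2+e^t-1}.
\end{equation}
Thus $\rho_t^\theta\propto g_tP^\theta$ with $H(b,x)=\sum_j\phi_v(b,\alpha x^j)$. By Lemma \ref{l:block}, Lemma \ref{l:latent} applies with $\Lambda=\ell\,\overline{\alpha^2}+C\|\alpha\|_\infty^2$ and $\Lambda'=\|\alpha\|_\infty^2$. Neither constant depends on $n$.

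Both $\|\alpha\|_\infty^2$ and $\|I+\nabla^2\log g_t\|$ are at most $h_t:=\min\{1,\|\sigma\|_\infty^2e^{-t}\}$. The drift of $\rho^\theta$ therefore satisfies
\begin{equation}\label{e:drift}
\Lip(f_t^\theta)\leq\tfrac12\ell\,\overline{\alpha^2}+Ch_t,\qquad|\partial_\theta f_t^\theta(x)|\leq C\sqrt{\kappa\ell h_t}.
\end{equation}

\begin{lem}\label{l:test}
Regard (\ref{e:rho}) as the marginal of a joint law of $(b,x)$, with expectation $\E_\theta$. The function $F(x)=\ell^{-3}n^{-1/2}\sum_jz(\sigma^{-1}x^j)$ is $1$-Lipschitz, and for $|\theta|\leq1/3$,
\[
\partial_\theta\E_\theta b\geq c,\qquad\partial_\theta\E_\theta F\geq c\beta\ell^{-3}\sqrt n,\qquad\Var_\theta F\leq e^\ell.
\]
\end{lem}

\begin{proof}
The Lipschitz bound follows from (\ref{e:crude}). Let $\mathcal Z(b)=\E\Phi^b(Z)=1+\frac12\beta^2b^2\E U(Z)$. The marginal density of $b$ is proportional to $e^{\kappa\theta b-V(b)}$, where $V=-n\log\mathcal Z$. By Lemma \ref{l:feature}, $V$ is even and $\kappa/2\leq V''\leq2\kappa$. In particular $\Var_\theta b\leq2/\kappa$.

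Since $|\theta|\leq1/3$, the log-density has a stationary point in $[-1,1]$. On an adjacent interval of length $\kappa^{-1/2}\leq1$, the density is at least $1/e$ times its maximum. The maximum is thus at most $e\sqrt\kappa$, which implies $\Var_\theta b\geq c/\kappa$. So $\partial_\theta\E_\theta b=\kappa\Var_\theta b\geq c$.

Given $b$, the blocks are independent, and $z$ has conditional mean
\[
\psi(b)=\frac{\beta b\,\E z(Z)^2+\frac12\beta^2b^2\,\E[z(Z)U(Z)]}{\mathcal Z(b)}.
\]
By Lemma \ref{l:feature} and (\ref{e:crude}), $\beta/2\leq\psi'\leq2\beta$. Hence $\partial_\theta\E_\theta\psi=\kappa\Cov_\theta(b,\psi)\geq c\beta$, which gives the second bound. Conditioning on $b$ also gives
\[
\Var_\theta F\leq\ell^{-6}(m+8n\beta^2/\kappa)=\ell^{-6}(m+8e^\ell)\leq e^\ell.\qedhere
\]
\end{proof}

\begin{prop}\label{p:pair}
Let $d\geq\ell^{105}e^\ell$ and $0<\delta\leq\ell^{-56}$. There are distributions $\rho^\pm$ on $\R^d$ that satisfy Assumption \ref{a:lip} with $L=\ell/2+C_0$, for an absolute constant $C_0$, and such that
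\[
\|f^\pm\|\leq1,\qquad\|f^+-f^-\|\leq\ell^4e^{-\ell/2}\delta.
\]
Moreover, some $1$-Lipschitz $F$ has $\E_{\rho^+}F-\E_{\rho^-}F\geq\delta\sqrt d$ and $\Var_{\rho^\pm}F\leq e^\ell$.
\end{prop}

\begin{proof}
Take $\sigma_k=1$ for all $k$ and $n=\lfloor d/N\rfloor$. Then $\kappa\geq1$ and $\alpha_k^2=h_t=e^{-t}$. Let $\rho^\pm=\rho^{\pm\theta}$ with
\[
\theta=\frac{\ell^3\delta\sqrt d}{c\beta\sqrt n}\leq C\ell^{55}\delta\leq\frac13,
\]
where $c$ is the constant of Lemma \ref{l:test}. That lemma gives the claims about $F$. Equation (\ref{e:drift}) gives the Lipschitz bound, and also
\[
\|f^+-f^-\|\leq C\theta\sqrt{\kappa\ell/d}\leq C\ell^{7/2}e^{-\ell/2}\delta.
\]
Given $b$, each block has density at most $2$ relative to the Gaussian, so the second moment is at most $2d$. Finally, $2f^\pm_t$ is an average of $\nabla H$ over $b$, and $|\nabla H|\leq e^{-t/2}\sqrt n$. Hence $\|f^\pm\|\leq1$.
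\end{proof}

\subsection{Proofs of the theorems}

\begin{proof}[Proof of the lower bound in Theorem \ref{t:main}]
The two Gaussians $\mathcal N(\pm\mu,I)$ with $|\mu|=\epsilon\sqrt d$ are both compatible with $\hat f=0$. So $\mathcal E\geq\epsilon$, which proves the claim when $A$ is below any fixed constant.

For large $A$, take $\ell=\lfloor2\log A-106\log\log A\rfloor$. Then $\ell/2+C_0\leq L$ and $\ell^{105}e^\ell\leq A^2\leq d$. Put $\delta=\ell^{-56}e^{\ell/2}\epsilon$. This is at most $\ell^{-56}$, because $e^{\ell/2}\leq A\leq1/\epsilon$. The pair from Proposition \ref{p:pair} has $\|f^+-f^-\|\leq\epsilon$ and $W_1(\rho^+,\rho^-)\geq\delta\sqrt d$. Both members are compatible with $\hat f=f^+$, so
\[
\mathcal E\geq\delta/2\geq A\epsilon\,(2+\log A)^{-C}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:cost}(b)]
Take $\ell=\lfloor2L-2C_0\rfloor$ and apply Proposition \ref{p:pair} with $8\delta$ in place of $\delta$. Its hypotheses hold for large $L$. Put $\epsilon=8\ell^4e^{-\ell/2}\delta$. For $k\geq1$ with $2^{-k}\geq\epsilon$, give both instances the estimator $f^k=f^+$. At the finer levels, give each instance its own exact drift. Assumption \ref{a:scale} holds for both.

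Run the algorithm on the two instances with the same internal randomness. The runs agree until the first query to a finer level. If $p$ is the probability of such a query, the two output laws are within $p$ in total variation.

Let $\Delta\geq8\delta\sqrt d\geq8e^L$ be the difference between the two means of $F$. Let $\tilde F$ be $F$ clipped to the interval between these means. Both standard deviations of $F$ are at most $e^L\leq\Delta/8$, so the means of $\tilde F$ under $\rho^\pm$ differ by at least $3\Delta/4$. Since $\tilde F$ is $1$-Lipschitz, its means under the two output laws differ by at least $3\Delta/4-2\delta\sqrt d\geq\Delta/2$. Its range has length at most $\Delta$, so $p\geq1/2$.

A query to a finer level costs more than $\epsilon^{-\gamma}$, and $\epsilon\leq CL^4e^{-L}\delta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:ext}(a)]
Take $\ell=\lceil2LT\rceil$, $\sigma_k^2=e^{Tk/K}$, $n=\lfloor d/N\rfloor$ and $\theta=\pm1/3$. The two definitions of $h_t$ then agree. As a function of $\log\sigma_k^2$, the quantity $\log\alpha_k^2$ in (\ref{e:post}) is $1$-Lipschitz. Comparing the average over rounds with an integral gives
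\[
\overline{\alpha^2}\leq\frac{e^{T/K}}T\int_1^{e^T}\frac{e^t\,ds}{(s+e^t-1)^2}=\frac{e^{T/K}}T\cdot\frac{e^T-1}{e^T+e^t-1}\leq\frac{e^{T/K}}Th_t.
\]
So $\ell\,\overline{\alpha^2}\leq(2L+2)h_t$. Both bounds on the drifts now follow from (\ref{e:drift}), since $\kappa\leq\beta^2e^{-2LT}d$. Lemma \ref{l:test} gives $W_1(\rho^+,\rho^-)\geq c\beta\ell^{-3}\sqrt n\geq\ell^{-56}\sqrt d$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:ext}(b)]
We add a second kind of block, which depends strongly on $b$ at low noise only.

\emph{The new blocks.} By the Gilbert-Varshamov bound, there is a binary linear code of length $\ell$ with codimension at most $\ell/200$ and minimum distance at least $c\ell$. Let $\mathcal C\subset\{\pm1\}^\ell$ be its dual, written with signs. Then $|\mathcal C|\leq2^{\ell/200}$. For $\zeta$ uniform in $\mathcal C$, we have $\E\prod_{i\in S}\zeta_i=0$ whenever $0<|S|<c\ell$. For a large absolute constant $\omega$, define on $\R^\ell$
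\[
q(x)=\E_\zeta\prod_{i=1}^\ell\bigl(1+\tfrac12\zeta_i\sin\omega x_i\bigr),\qquad\Psi^b=\frac{2-b}4+\frac{2+b}4\,q.
\]
Both are probability densities relative to the standard Gaussian, and under both every coordinate has second moment one.

Smoothing with a scalar variance $v$ multiplies each sine by $e^{-\omega^2v/2}$. Thus $|\partial_iq_v|\leq\omega q_v$ and $|\partial_i\partial_jq_v|\leq\omega^2q_v$. For $v\geq1/2$, expanding the product gives
\[
|\nabla q_v|\leq\omega\ell\,2^\ell e^{-c\omega^2\ell/4}\leq e^{-\ell}.
\]
The function $\chi_v=\log\Psi_v^b$ is concave in $b$. Since $\Psi_v^b\geq(1+q_v)/4$, it satisfies $\|\nabla^2\chi_v\|\leq C\ell$ and
\begin{equation}\label{e:chi}
|\partial_b\nabla\chi_v|^2=\frac{|\nabla q_v|^2}{16(\Psi_v^b)^4}\leq\begin{cases}C\ell&\text{for all }v,\\Ce^{-2\ell}&\text{for }v\geq1/2.\end{cases}
\end{equation}

\emph{The pair.} Take $\ell=\lfloor L^{1/106}\rfloor$, $\sigma_k^2=\ell$ for all $k$, and $n=\lfloor d/(N(\ell+1))\rfloor$. Then $\kappa\geq1$. Add $nN$ blocks in $\R^\ell$ to (\ref{e:rho}), each with conditional density $\Psi^b$ relative to the standard Gaussian, and take $\theta=\pm1/3$. The marginal law of $b$ is unchanged. The second moment is at most $2\ell nN+d\leq4d$.

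\emph{The drifts.} Each new block $x'$ adds $\chi_{1-e^{-t}}(b,e^{-t/2}x')$ to $H$, which can only increase $-\partial_b^2H$. For $t\leq\log2$, the old blocks have $\ell v_k\leq1$ by (\ref{e:post}), so Lemma \ref{l:block} gives $-\partial_b^2H\geq cn\beta^2$. For $t\geq\log2$ we still have $-\partial_b^2H\geq n\lambda/3$, and the second case of (\ref{e:chi}) applies. In both cases the hypotheses of Lemma \ref{l:latent} hold with
\[
\Lambda=CN\ell\beta^{-2}e^{-t}\leq C\ell^{105}e^{-t},\qquad\Lambda'=C\ell e^{-t}.
\]
Also $\|I+\nabla^2\log g_t\|\leq\ell e^{-t}$. Hence Assumption \ref{a:lip} holds, and
\[
\|f^+-f^-\|\leq C\sqrt{\kappa N\ell\beta^{-2}/d}\leq Ce^{-\ell/2}\leq e^{-L^c}.
\]

\emph{The distance.} The function $F_0(x)=\max_{\zeta\in\mathcal C}\sum_i\zeta_i\sin\omega x_i$ is $\omega\sqrt\ell$-Lipschitz. By Hoeffding's lemma, its Gaussian mean is at most $\sqrt{2\ell\log|\mathcal C|}\leq\ell/10$. Its mean under the density $q$ is at least $\frac\ell2\E\sin^2(\omega Z_1)\geq\ell/5$.

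Sum $F_0$ over the new blocks and divide by $\omega\sqrt{\ell nN}$. The result is $1$-Lipschitz. Its conditional mean given $b$ is affine in $b$, with slope at least $c\sqrt{\ell nN}\geq c\sqrt d$. Since $\partial_\theta\E_\theta b\geq c$ by Lemma \ref{l:test}, we obtain $W_1(\rho^+,\rho^-)\geq c\sqrt d$.
\end{proof}

\end{document}
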